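# Uniqueness of the KKT Point in Tensor Completion via Sparsity-Inducing Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Solvers for nonconvex low-tubal-rank tensor completion are usually shown to approach a Karush-Kuhn-Tucker (KKT) point. We ask whether that point must be the tensor that was sampled, for the regularizers that Wang, So and Zoubir generate from the $\ell_p$, Cauchy and Welsch losses. The answer depends on the tail of the loss. For the first two, the true tensor is with high probability the only KKT point in the whole feasible set. This holds at the sampling rate known for the tensor nuclear norm, with no rank, norm or incoherence constraint on the variable. The threshold of the regularizer must satisfy a lower bound, which falls far below the singular values of the tensor as sampling increases and is sharp in the worst case up to logarithmic factors. For the Welsch loss, wrong KKT points occur at every threshold, even when 99% of the entries of a tubal-rank-one tensor are observed.

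## I. Introduction

Low-rank tensor completion (LRTC) seeks a multiway array from a subset of its entries. When rank is measured by the tensor singular value decomposition (SVD), minimizing the tensor nuclear norm (TNN) recovers an incoherent tensor exactly from a nearly minimal number of random entries [2]. The TNN shrinks large and small singular values equally, however, and concave surrogates often perform better in practice.

Wang *et al.* [1] construct such surrogates by joining a quadratic to a robust loss at a threshold $\lambda$. Their hybrid ordinary-$\ell_p$ (HOP), ordinary-Welsch (HOW) and ordinary-Cauchy (HOC) losses generate regularizers with closed-form thresholding functions. The three are analyzed together, and the guarantee stated for them is that limit points of the solver satisfy the KKT conditions. Whether a KKT point has anything to do with the true tensor is not addressed.

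Existing analyses do not settle this question. For sparse vectors, Woodworth and Chartrand [4] study global minimizers of such penalties, and Chen and Gu [5] require the nonconvexity to be small relative to the inverse of the initial error. Loh and Wainwright [6] control all stationary points, under restricted strong convexity and a norm constraint. Entry sampling is not even injective on low-rank tensors, since a tensor supported on one missing entry has tubal rank one. Accordingly, the completion bound of Gui and Gu [7] constrains the entries of the variable, concerns global minimizers, and does not vanish with the noise. For factorized models, the landscape results in [8], [9] fix a rank and add a penalty on large rows, while those in [10] assume restricted strong convexity and smoothness.

We show that no such device is needed when the loss grows at least logarithmically, in the sense of Proposition 1. We know of no earlier uniqueness theorem for the KKT points of a concave singular value penalty under entry sampling. Our contributions are as follows:

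(i) We attach to each regularizer an effective scale $\Lambda$, which is positive for HOP and HOC and zero for HOW.

(ii) We prove that the true tensor is the only KKT point once $\Lambda$ exceeds a level computable from the data. The required number of samples is linear in the tubal rank.

(iii) We show that this level is sharp up to logarithms in the worst case, and that HOW has wrong KKT points for every $\lambda$.

(iv) We deduce that a proximal method for HOP or HOC reaches the true tensor from any initialization in finitely many outer steps.

Section II gives notations, definitions and related works. Section III introduces the effective scale, Section IV contains the main results, and Section V concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Notations

We identify a tensor $A\in\mathbb R^{n_1\times n_2\times n_3}$ with its block circulant matrix, whose entry in row $(i,s)$ and column $(j,t)$ is $A_{i,j,s-t}$, where $s,t\in\mathbb Z_{n_3}$. The t-product is then the matrix product. Transposes and spectral functions of tensors are again tensors. The singular values of $A$ are those of all its Fourier-domain frontal slices.

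Let $\operatorname{tr}$ be the matrix trace divided by $n_3$. Then
$$\langle A,B\rangle=\operatorname{tr}(A^TB)=\sum_eA_eB_e,\qquad \|A\|_F^2=\langle A,A\rangle,$$
where $e=(i,j,k)$ runs over tensor positions. The spectral norm satisfies $\|A\|\le\sqrt{n_3}\|A\|_F$, and its dual is the TNN $\|A\|_*$. The largest absolute entry is $\|A\|_\infty$. The largest Euclidean norm of a row or column is $\|A\|_{2,\infty}$, which is also the largest Frobenius norm of a horizontal or lateral slice.

For a square tensor $K$, the diagonal entry at $(i,s)$ does not depend on $s$ and is written $K_{ii}$. The basis tensor at $e=(i,j,k)$ is $E_e$. It satisfies $E_eE_e^T=D_i$ and $E_e^TE_e=D_j$, where $D_i$ projects onto the coordinates $(i,\cdot)$.

Put $N=n_1n_2n_3$ and $\ell=1+\ln N$. The observed set $\Omega$ contains each position independently with probability $q$, and $A_\Omega=\Pi_\Omega A$ retains only those entries. The letters $C,C_1,C_2$ denote absolute constants.

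### B. Preliminary Definitions

**Definition 1 (Admissible regularizer).** A function $\varphi(y)=\int_0^yw(s)\,ds$ is admissible with threshold $\lambda>0$ if $w:[0,\infty)\to[0,1]$ is nonincreasing and $1/\lambda$-Lipschitz, with $w(0)=1$. For a tensor with compact matrix SVD $M=\sum_as_au_av_a^T$, set
$$\|M\|_\varphi=\frac1{n_3}\sum_a\varphi(s_a).$$

We use the following result of Lewis [11]. If $f$ is even and convex with $f(0)=0$, then $M\mapsto\sum_af(s_a)$ is convex. If $f$ is also differentiable, this map has gradient $\sum_af'(s_a)u_av_a^T$.

Hence $\|\cdot\|_\varphi$ is the TNN minus a convex $C^1$ function. Its Fréchet, limiting and Clarke subdifferentials coincide, and $\partial\|M\|_\varphi$ consists of the tensors
$$G=\sum_aw(s_a)u_av_a^T+W,\qquad W^Tu_a=0,\quad Wv_a=0,\quad\|W\|\le1.\tag{1}$$

**Definition 2 (KKT point).** A feasible point $M$ of
$$\min_M\ \|M\|_\varphi,\quad\text{s.t. } M_\Omega=X_\Omega\tag{2}$$
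is a KKT point if some $G\in\partial\|M\|_\varphi$ is supported on $\Omega$. Every local minimizer is a KKT point.

**Definition 3 (Incoherence and slice size).** Let $X\ne0$ be the true tensor, $\sigma_{\min}$ its smallest nonzero singular value, and $P,Q$ the projectors onto its column and row spaces. Set
$$\alpha=\max_{i,j}\{P_{ii},Q_{jj}\}.$$
For each horizontal or lateral slice, take the smallest TNN of a tensor that is supported on the slice and agrees with $X$ on its observed entries. The largest of these numbers is $\beta$.

For an $n\times n\times n_3$ tensor of tubal rank $r$, incoherence with parameter $\nu$ means $\alpha\le\nu r/n$. A tensor $Z$ supported on one slice has at most $n_3$ nonzero singular values, so $\|Z\|_*\le\|Z\|_F$. Therefore $\beta\le\|X_\Omega\|_{2,\infty}$.

We write $P^\perp=I-P$ and $Q^\perp=I-Q$. The tangent space $T$ is the range of the orthogonal projector $\Pi_TZ=Z-P^\perp ZQ^\perp$, and
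$$\|\Pi_TE_e\|_F^2\le P_{ii}+Q_{jj}\le2\alpha.\tag{3}$$

**Lemma 1 (Matrix concentration [12]).** Let $S_k$ be independent $d_1\times d_2$ random matrices with $\|S_k\|\le B$.

(i) If they are centered, and $\|\sum\mathbb ES_kS_k^T\|$ and $\|\sum\mathbb ES_k^TS_k\|$ are at most $v$, then
$$\Pr\Big(\Big\|\sum S_k\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+Bt/3}\Big).$$

(ii) If they are positive semidefinite and $\sum\mathbb ES_k=qI$, then $\sum S_k\succeq qI/2$ with probability at least $1-d_1e^{-q/(8B)}$.

### C. Related Works

*1) Convex completion:* Lu *et al.* [2, Theorem 6] show that TNN minimization recovers $X$ with high probability when $q\ge C\alpha\ell^2$. For matrices, one logarithm has recently been removed [3]. In the convex problem, uniqueness of the minimizer already excludes other KKT points.

*2) Half-quadratic regularizers:* Let $\phi$ be an even $C^1$ loss that equals $x^2/2$ on $[0,\lambda]$ and is concave and nondecreasing on $[\lambda,\infty)$. Following [1], it generates
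$$\lambda\varphi(y)=\max_x\ \{\phi(x)-(x-y)^2/2\},\tag{4}$$
whose thresholding function is $x-\phi'(x)$. Applying this function to singular values gives the generalized tensor singular value thresholding operator $\mathcal D$. Penalties induced by thresholding functions are also studied in [4], where the HOP rule is called $p$-shrinkage.

The solver in [1] sets $\lambda=1/\rho$ and increases the penalty parameter $\rho$. We study (2) at a fixed $\lambda$ and make no claim about that schedule. With $\rho$ held fixed, the fixed points of the solver correspond exactly to the KKT points of (2).

## III. Effective Scale of Sparsity-Inducing Regularizers

For an admissible regularizer, let $\bar\lambda=\max\{\lambda,\sigma_{\min}\}$ if $sw(s)$ is nondecreasing, and let $\bar\lambda=\lambda$ otherwise. Its *effective scale* is
$$\Lambda=\inf_{s\ge0}\ w(s)\big(s+\bar\lambda w(s)\big).\tag{5}$$
Although (4) usually has no closed form, $\Lambda$ can be read from the loss.

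**Proposition 1.** The regularizer (4) is admissible, and
$$w(s)=\phi'(x)/\lambda,\qquad s=x-\phi'(x),\qquad x\ge\lambda.\tag{6}$$
Moreover, $\Lambda\ge\inf_{x\ge\lambda}x\phi'(x)/\lambda$. If $x\phi'(x)$ is nondecreasing, then so is $sw(s)$, and $\Lambda\ge\lambda$.

Proof: See Appendix A.

The first sentence is essentially contained in [1], [4]. Monotonicity of $x\phi'(x)$ is familiar from Maronna's theory of robust scatter estimation [13].

### A. The $\ell_p$ Loss

For HOP with $0<p<1$, we have $\phi'(x)=\lambda^{2-p}x^{p-1}$, so $x\phi'(x)$ increases. With $t=x/\lambda$, the expression in (5) lies between the maximum and the sum of $\lambda t^p$ and $\bar\lambda t^{2p-2}$. Balancing the two gives
$$\Lambda_p\le\Lambda\le2\Lambda_p,\qquad\Lambda_p=\lambda(\bar\lambda/\lambda)^{p/(2-p)}.$$

### B. The Welsch Loss

For HOW with kernel size $\sigma\le\sqrt2\lambda$, we have $\phi'(x)=xe^{(\lambda^2-x^2)/\sigma^2}$. Thus $w>0$, $s^2w(s)\to0$ and $\Lambda=0$.

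### C. The Cauchy Loss

For HOC with $\gamma\le\lambda$, the function $x\phi'(x)=(\gamma^2+\lambda^2)x^2/(\gamma^2+x^2)$ increases from $\lambda^2$ to $\gamma^2+\lambda^2$. Hence $\lambda\le\Lambda\le2\lambda$.

The log-determinant surrogate $\varphi(y)=\lambda\ln(1+y/\lambda)$ behaves similarly. It is admissible, and $w(s+\lambda w)=\lambda(1-w+w^2)$ gives $\Lambda\ge3\lambda/4$.

## IV. Analysis of the KKT Points

### A. Incoherence of KKT Points

Let $M=\sum_as_au_av_a^T$ be a KKT point with multiplier $G$. Let $Z$ be supported on horizontal slice $i$ and agree with $X$ on the observed entries of that slice. Since $G$ is supported on $\Omega$ and $\|G\|\le1$,
$$(MG^T)_{ii}=\sum_{j,k}M_{ijk}G_{ijk}=\langle Z,G\rangle\le\|Z\|_*.$$
Using (1), and arguing likewise for lateral slices, we obtain
$$\Big(\sum_as_aw(s_a)u_au_a^T\Big)_{ii}\le\beta,\qquad\Big(\sum_as_aw(s_a)v_av_a^T\Big)_{jj}\le\beta.\tag{7}$$

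If $sw(s)$ stays away from zero at infinity, (7) forces the leading singular vectors of every KKT point to be incoherent. In [8], first-order conditions give a similar conclusion through an added row penalty. Here the regularizer supplies it. For HOW, (7) says almost nothing about very large singular values.

The singular vectors in (7) depend on $\Omega$, and their number is unrestricted. We therefore need a sampling estimate that is uniform over all of them.

**Definition 4 (Factorization cost).** A tensor $H$ has cost at most $\Gamma$ if there are square tensors $A_1,B_1,A_2,B_2$ such that
$$K_1=\begin{bmatrix}A_1&HQ^\perp\\(HQ^\perp)^T&B_1\end{bmatrix}\succeq0,\qquad K_2=\begin{bmatrix}A_2&P^\perp H\\(P^\perp H)^T&B_2\end{bmatrix}\succeq0,$$
the diagonal entries of $A_1$ and $B_2$ are at most one, and $\operatorname{tr}A_2+\operatorname{tr}B_1\le\Gamma$.

**Proposition 2.** Let $q\ge C\alpha\ell^2$. With probability at least $1-N^{-10}/2$, every $H$ with $H_\Omega=0$ and cost at most $\Gamma$ satisfies
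$$q\|H\|_F^2\le C_1\ell^3\Gamma.$$

Proof: See Appendix B.

The proof uses matrix multiplicative weights, as Hazan *et al.* [14] do for online matrix prediction, within a compression argument in the spirit of [15].

We also need a dual certificate. Let $G_0$ be the subgradient (1) at $X$ with $W=0$.

**Proposition 3.** Let $q\ge C\alpha\ell^2$. With probability at least $1-N^{-10}/2$, the following hold:

(i) There is a linear map $\mathcal S$ from $T$ to the tensors supported on $\Omega$, with $\Pi_T\mathcal SZ=Z$ and $\|\mathcal SZ\|_F^2\le2\|Z\|_F^2/q$.

(ii) For every admissible regularizer there is $W_0\in T^\perp$ such that $G_0+W_0$ is supported on $\Omega$ and $\|W_0\|\le w(\sigma_{\min})/2$.

(iii) $0<\beta\le2\sqrt{q\alpha}\,\|X\|$.

Proof: See Appendix C, which adapts the golfing scheme of Gross [16] with the norms of Chen [17].

### B. Uniqueness

**Theorem 1.** There is an absolute constant $C$ with the following property. Fix $X\ne0$ and let $q\ge C\alpha\ell^2$. With probability at least $1-N^{-10}$, simultaneously for all admissible regularizers with
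$$\Lambda>C\ell^3\beta/q,\tag{8}$$
the tensor $X$ is the only KKT point of (2), and it is the global minimizer.

Proof: See Appendix D.

Since the statement is simultaneous, $\lambda$ may be chosen from the data. For HOP and HOC, the observable condition $\lambda>C\ell^3\|X_\Omega\|_{2,\infty}/q$ implies (8). By Proposition 3(iii), it also suffices for an $n\times n\times n_3$ tensor of tubal rank $r$ that
$$q\ge C\frac{\nu r\ell^2}{n},\qquad\lambda>2C\ell^3\sqrt{\frac{\nu r}{qn}}\,\|X\|.$$

For example, fix $q,\nu,r$ and the condition number, and let $n_3\le n\to\infty$. Then $\lambda$ may be of order $\sigma_{\min}n^{-1/2}\ln^3n$, so $w(\sigma_{\min})\to0$. The theorem thus covers the strongly nonconvex regime, in which the thresholding bias on $X$ is a vanishing fraction of that of soft-thresholding.

### C. Spurious KKT Points

Condition (8) cannot be weakened by more than a factor of order $\ell^4$.

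**Theorem 2.** Let $X(1,1,:)=(1,\dots,1)$ and let all other entries vanish, so that $\alpha=1/n_3$. Let $q\le1/4$. With probability at least $1-2e^{-qn_3/3}$, problem (2) has a local minimizer other than $X$ for every admissible regularizer such that $sw(s)$ is nondecreasing and
$$\Lambda\le\frac{\beta}{125\,q\ell}.$$

Proof: See Appendix E.

When $q\ge C\ell^2/n_3$, Theorems 1 and 2 both apply to this tensor. They locate the transition at $\Lambda\approx\beta/q$, up to logarithms, for HOC and for every HOP. Spurious local minima are well known for the unsmoothed $\ell_p$ penalty [18]. What Theorem 2 adds is the matching scale.

For HOW, no choice of threshold restores uniqueness.

**Theorem 3.** Fix $0<q<1$. Let the first frontal slice of $X\in\mathbb R^{n\times n\times n_3}$ consist of ones and let the others vanish, so that $X$ has tubal rank one and $\alpha=1/n$. With probability tending to one as $n\to\infty$, problem (2) has a KKT point of tubal rank two for every admissible regularizer with $w>0$ and $s^2w(s)\to0$. This includes HOW for every $\lambda>0$.

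Proof: See Appendix F.

We do not claim that this point is a local minimizer. Its existence shows that a KKT guarantee for HOW does not imply recovery.

### D. Convergence Analysis

Under the conditions of Theorem 1, any method with bounded iterates whose limit points are KKT points of (2) converges to $X$. One example is
$$M_{t+1}=\arg\min_{M_\Omega=X_\Omega}\ \lambda\|M\|_\varphi+\tfrac12\|M-M_t\|_F^2.\tag{9}$$

For HOP and HOC, $-1\le\phi''\le0$ on $(\lambda,\infty)$. By (6), $\lambda\varphi(|y|)+y^2/2$ is then $1/2$-strongly convex, and by [11] so is the objective in (9). As in [19], this subproblem can be solved by dual gradient ascent from $Y=0$:
$$Y\leftarrow Y+\tfrac12\big(X-\mathcal D(M_t+Y)\big)_\Omega.$$
The tensors $\mathcal D(M_t+Y)$ converge to $M_{t+1}$, so only the closed-form operator of [1] is required.

**Theorem 4.** On the event of Theorem 1, let $\varphi$ be generated by HOP or HOC and satisfy (8). For every $M_0$, the iterates (9) equal $X$ for all sufficiently large $t$.

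Proof: See Appendix G.

## V. Conclusion

The three regularizers of [1] have similar thresholding functions but different sets of KKT points. For HOP and HOC, the KKT conditions enforce incoherence, and above an explicit threshold they single out the true tensor. For HOW, they can admit a wrong tensor at every threshold.

Two questions remain open. The example in Theorem 2 uses long tubes, and we do not know whether (8) is sharp for matrices. We also do not treat losses whose derivative decays faster than $1/x$ but is not $o(1/x^2)$.

## Appendix A: Proof of Proposition 1

The map $x\mapsto x-\phi'(x)$ is a continuous increasing bijection from $[\lambda,\infty)$ onto $[0,\infty)$. For $y=s>0$, the concave maximization (4) has the unique solution $x$ given in (6). The envelope theorem yields $\lambda\varphi'(s)=x-s=\phi'(x)$. Also, $\varphi(0)=0$.

Thus $w$ is nonnegative and nonincreasing, with $w(0)=1$. Since $s+\lambda w(s)=x$ increases with $s$, the function $w$ is $1/\lambda$-Lipschitz. The remaining claims follow from
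$$w(s)\big(s+\lambda w(s)\big)=x\phi'(x)/\lambda,\qquad\lambda sw(s)=x\phi'(x)-\phi'(x)^2.\qquad\blacksquare$$

## Appendix B: Proof of Proposition 2

We describe an entrywise approximation of $H$ by a short word, and then take a union bound over words. The alphabet consists of signed positions, row indices, column indices and a separator. It has at most $5N$ symbols. Decoding uses $P$ and $Q$, but not $\Omega$.

*Step 1: Tangent tensors.* Let $Z\in T$ and start from $\hat Z=0$. While some $|(Z-\hat Z)_e|>1$, make the perceptron update
$$\hat Z\leftarrow\hat Z+\operatorname{sign}\big((Z-\hat Z)_e\big)\,\Pi_TE_e/(2\alpha).$$
By (3), this decreases $\|Z-\hat Z\|_F^2$ by at least $1/(2\alpha)$. Hence at most $2\alpha\|Z\|_F^2$ symbols determine $Z$ to entrywise accuracy one.

*Step 2: Semidefinite tensors.* Let $K\succeq0$ be a tensor indexed by the disjoint union of a row set $I$ and a column set $J$, with diagonal at most one. Let $m=|I|+|J|\ge1$ and $0<\delta\le1$. We claim that at most $16m\ell/\delta^2$ symbols determine its $I\times J$ block to accuracy $\delta$.

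For symmetric tensors $\Theta$, put
$$\Sigma=e^\Theta,\qquad\Phi(\Theta)=\operatorname{tr}\Sigma-\operatorname{tr}(K\Theta).$$
Then $\Phi(0)=m$. In an eigenbasis of $\Theta$, the diagonal entries $k$ of $K$ are nonnegative and sum to at most $mn_3$. The inequality $e^\theta-k\theta\ge k-k\ln k\ge-k\ln(mn_3)$ therefore gives $\Phi\ge-m\ln(mn_3)$.

Let $L$ be symmetric with $\|L\|\le1$, and let $0\le t\le1$. The Golden-Thompson inequality $\operatorname{tr}e^{\Theta+tL}\le\operatorname{tr}(e^\Theta e^{tL})$ and the bound $e^{tL}\preceq I+tL+t^2L^2$ imply
$$\Phi(\Theta+tL)-\Phi(\Theta)\le t\operatorname{tr}\big(L(\Sigma-K)\big)+t^2\operatorname{tr}(\Sigma L^2).$$
Starting from $\Theta=0$, replace $\Theta$ by $\Theta+tL$ as long as one of the following rules applies.

- If some $\Sigma_{ii}>2$, take $L=-D_i$ and $t=1/4$. The change in $\Phi$ is at most $1/4-3\Sigma_{ii}/16\le-1/8$.
- Otherwise, if $|(\Sigma-K)_e|>\delta$ at a position $e=(i,j,k)$ of the $I\times J$ block, take $L=-\operatorname{sign}((\Sigma-K)_e)(E_e+E_e^T)$ and $t=\delta/4$. Since $L^2=D_i+D_j$, the change is at most $-2t\delta+4t^2=-\delta^2/4$.

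Each update is specified by one symbol. There are at most $8m(1+\ln(mn_3))/\delta^2\le16m\ell/\delta^2$ updates, and the final $\Sigma$ is the required approximation.

*Step 3: A word for $H$.* With the tensors of Definition 4, put $a_i=(A_2)_{ii}$ and $b_j=(B_1)_{jj}$. Positivity gives
$$|(HQ^\perp)_{ijk}|\le\sqrt{b_j},\qquad|(P^\perp H)_{ijk}|\le\sqrt{a_i}.\tag{10}$$
For integers $h\ge0$, let $I_h=\{i:a_i>2^h\}$ and $J_h=\{j:b_j>2^h\}$. Then
$$\sum_h2^h(|I_h|+|J_h|)\le2\Gamma.\tag{11}$$

Restrict $K_1$ to the indices $I_h$ and $J_h\setminus J_{h+1}$, and scale the rows and columns of the latter set by $\delta=2^{-(h+1)/2}$. The resulting diagonal is at most one. Step 2 then describes $HQ^\perp$ on $I_h\times(J_h\setminus J_{h+1})$ to accuracy one, using at most $32\ell\,2^h(|I_h|+|J_h|)$ symbols. In the same way, $K_2$ describes $P^\perp H$ on $(I_h\setminus I_{h+1})\times J_h$.

These blocks cover $I_0\times J_0$. Outside that set, (10) shows that zero approximates $HQ^\perp$ when $j\notin J_0$, and $P^\perp H$ when $i\notin I_0$.

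Now use
$$H=HQ+HQ^\perp=PH+P^\perp H,$$
and describe $HQ,PH\in T$ by Step 1. We also list the nonempty sets $I_h,J_h$, which tell the decoder which decomposition to use at each position. By (11), the resulting word has length $O(1+\alpha\|H\|_F^2+\ell\Gamma)$. It determines a tensor $\hat H$ with $\|\hat H-H\|_\infty\le2$.

*Step 4: Union bound.* Each decodable word determines a set $S=\{e:|\hat H_e|>2\}$, which misses $\Omega$ with probability at most $e^{-q|S|}$. There are at most $e^{2m\ell}$ words of length $m$. Except with probability $\sum_{m\ge1}e^{-11m\ell}\le N^{-10}/2$, every word of length $m$ whose set misses $\Omega$ thus has $q|S|\le13m\ell$.

If $H_\Omega=0$, the set of its word misses $\Omega$ and contains $\{e:|H_e|>4\}$. By (10), $|H_e|\le\sqrt\alpha\|H\|_F+\sqrt\Gamma$. Whenever some $|H_e|>4$, the additive constant in the word length can therefore be absorbed.

Apply this to $4H/t$, which has cost at most $16\Gamma/t^2$. For every $t>0$,
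$$q\,\#\{e:|H_e|>t\}\le C_2\ell\big(\alpha\|H\|_F^2+\ell\Gamma\big)/t^2.$$
For $H\ne0$, multiply by $2t$ and integrate from $t_0=\|H\|_F/\sqrt{2N}$ to $\|H\|_F$. The left side becomes $q\sum_e(H_e^2-t_0^2)_+\ge q\|H\|_F^2/2$. Hence
$$q\|H\|_F^2/2\le C_2\ell^2\big(\alpha\|H\|_F^2+\ell\Gamma\big).$$
For $q\ge4C_2\alpha\ell^2$, the claim follows with $C_1=4C_2$. $\blacksquare$

## Appendix C: Proof of Proposition 3

*(i)* By (3) and Lemma 1(ii), $\Pi_T\Pi_\Omega\Pi_T\succeq qI/2$ on $T$, except with probability $Ne^{-q/(16\alpha)}$. Take $\mathcal S=\Pi_\Omega(\Pi_T\Pi_\Omega\Pi_T)^{-1}$.

*(ii)* Write $\Omega$ as the union of $m=\lceil3\ell\rceil$ independent samples $\Omega_h$ of rate $q'\ge q/m$. Define
$$\|Z\|_\diamond=\max\{\|Z\|_\infty/\alpha,\ \|Z\|_{2,\infty}/\sqrt\alpha\}.$$
Fix $Z$ with $\|Z\|_\diamond\le1$. With $\delta_e$ the indicator of $e\in\Omega_h$, put
$$\Delta=Z-Z_{\Omega_h}/q'=\sum_e(1-\delta_e/q')Z_eE_e.$$

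Lemma 1(i) applies to $\Delta$ with $B=v=\alpha/q'$. Since rows of $P$ and $Q$ have norm at most $\sqrt\alpha$, it also applies to each row of $\Delta Q$ and each column of $P\Delta$, with $B=\alpha^{3/2}/q'$ and $v=\alpha^2/q'$. Except with probability $6N^2e^{-q'/(150\alpha)}$, we obtain $\|\Delta\|\le1/8$, and all these rows and columns have norm at most $\sqrt\alpha/8$.

Each term in $\Pi_T\Delta=P\Delta+\Delta Q-P\Delta Q$ then has entries at most $\alpha/8$ in absolute value. The identities
$$\Pi_T\Delta=\Delta Q+P\Delta Q^\perp=P\Delta+P^\perp\Delta Q$$
bound its rows and columns by $\sqrt\alpha/4$. Thus $\|\Pi_T\Delta\|_\diamond\le3/8$.

Fix $Z_0=PZ_0Q$ with $\|Z_0\|\le1$, so that $\|Z_0\|_\diamond\le1$. Define
$$\Delta_h=Z_{h-1}-(Z_{h-1})_{\Omega_h}/q',\qquad Z_h=\Pi_T\Delta_h.$$
Since $Z_{h-1}$ is independent of $\Omega_h$, the preceding estimates apply at each step. The tensor
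$$Y=\sum_{h=1}^m(Z_{h-1})_{\Omega_h}/q'+\mathcal SZ_m$$
is supported on $\Omega$ and satisfies $\Pi_TY=Z_0$. Using $\|Z_m\|_F^2\le n_1\alpha(3/8)^{2m}$ and $\alpha\le q$, we find
$$\|Y-Z_0\|\le\sum_h\|\Delta_h\|+\|\mathcal SZ_m\|\le\tfrac15+\sqrt{2N}(3/8)^m\le\tfrac12.$$

Let $X=\sum_b\sigma_bu_b^0(v_b^0)^T$. Apply this construction to each of the at most $N$ nonzero tensors $Z_0=\sum_{\sigma_b\le t}u_b^0(v_b^0)^T$, $t>0$. Because $w$ is nonincreasing, $G_0$ is a nonnegative combination of them with total weight $w(\sigma_{\min})$. The same combination of the tensors $Y-Z_0$ is the required $W_0$.

*(iii)* Part (i) gives $X_\Omega\ne0$, so $\beta>0$. The squared norm of a slice of $X_\Omega$ is a sum of independent terms bounded by $\alpha^2\|X\|^2$, with mean at most $q\alpha\|X\|^2$. By Lemma 1(i), it exceeds $4q\alpha\|X\|^2$ with probability at most $2e^{-q/\alpha}$.

Finally, $q'/\alpha\ge C\ell/4$. For large $C$, all the failure probabilities above sum to at most $N^{-10}/2$. $\blacksquare$

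## Appendix D: Proof of Theorem 1

Assume the conclusions of Propositions 2 and 3. Since $\Lambda>0$, we have $w(s)\ge\Lambda/(s+\bar\lambda)$. Hence $\varphi$ is unbounded and (2) has a global minimizer. It remains to show that every KKT point $M=\sum_as_au_av_a^T$ equals $X$.

Let $G$ be its multiplier, and put
$$H=M-X,\quad w_a=w(s_a),\quad\pi_a=\|P^\perp u_a\|_2^2+\|Q^\perp v_a\|_2^2,\quad\tau=\frac1{n_3}\sum_as_aw_a\pi_a.$$
Since $P^\perp M=P^\perp H$ and $MQ^\perp=HQ^\perp$,
$$\frac1{n_3}\sum_as_a^2\pi_a\le2\|H\|_F^2.\tag{12}$$

*Step 1: A scalar bound.* We have
$$|w(y)-w(x)|\le|y-x|/\bar\lambda\qquad(y\ge0,\ x\ge\sigma_{\min}).\tag{13}$$
If $\bar\lambda=\lambda$, this is the Lipschitz condition. Otherwise $sw(s)$ is nondecreasing, and (13) follows from
$$0\le w(y_1)-w(y_2)\le w(y_1)(1-y_1/y_2)\le(y_2-y_1)/y_2\qquad(0\le y_1<y_2).$$

*Step 2: Approximate monotonicity.* We claim that
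$$\langle G-G_0,H\rangle\ge\tau/2-\|H\|_F^2/\bar\lambda.\tag{14}$$
Use the symmetric dilation $\tilde A=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$. By (1), $\tilde M$ and $\tilde G$ have a common orthonormal eigenbasis $\xi_c$, with eigenvalue pairs $(m_c,g_c)$. The vectors $(u_a,\pm v_a)/\sqrt2$ give the pairs $\pm(s_a,w_a)$. The remaining vectors have $m_c=0$ and $|g_c|\le1$.

Similarly, $\tilde X$ and $\tilde G_0$ have a common orthonormal eigenbasis $\zeta_d$ with pairs $(x_d,h_d)$, where $h_d=0$ if $x_d=0$. With $\kappa_{cd}=(\xi_c^T\zeta_d)^2$,
$$2n_3\langle G-G_0,H\rangle=\sum_{c,d}(g_c-h_d)(m_c-x_d)\kappa_{cd},\qquad2n_3\|H\|_F^2=\sum_{c,d}(m_c-x_d)^2\kappa_{cd}.$$

The terms of the first sum with $x_d=0$ add up to $n_3\tau$. For $x_d>0$, consider the product $(g_c-h_d)(m_c-x_d)$.

- If $m_c<0$, it is nonnegative.
- If $m_c>0$, it is at least $-(m_c-x_d)^2/\bar\lambda$ by (13).
- If $m_c=0$, it is at least $-(1-w(x_d))x_d\ge-x_d^2/\bar\lambda$.

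The case $x_d<0$ is symmetric. Summing proves (14).

*Step 3: Use of the certificate.* Both $G$ and $G_0+W_0$ are supported on $\Omega$, while $H_\Omega=0$. Hence
$$\langle G-G_0,H\rangle=\langle W_0,M\rangle\le\frac{w(\sigma_{\min})}{4n_3}\sum_as_a\pi_a.$$
Monotonicity of $w$ and (13) give $w(\sigma_{\min})\le w_a+s_a/\bar\lambda$. By (12), the right side is at most $\tau/4+\|H\|_F^2/(2\bar\lambda)$. Comparison with (14) yields $\bar\lambda\tau\le6\|H\|_F^2$.

By (5), $s/w(s)\le(s^2+\bar\lambda sw(s))/\Lambda$. Consequently,
$$\frac1{n_3}\sum_a\frac{s_a}{w_a}\pi_a\le\frac{8\|H\|_F^2}{\Lambda}.\tag{15}$$

*Step 4: The cost of $H$.* Let $K_1=\sum_ay_ay_a^T$ and $K_2=\sum_az_az_a^T$, where
$$y_a=\begin{bmatrix}\sqrt{s_aw_a/\beta}\;u_a\\\sqrt{\beta s_a/w_a}\;Q^\perp v_a\end{bmatrix},\qquad z_a=\begin{bmatrix}\sqrt{\beta s_a/w_a}\;P^\perp u_a\\\sqrt{s_aw_a/\beta}\;v_a\end{bmatrix}.$$
Their blocks are built from $P$, $Q$ and spectral functions of $M$, so they are tensors. Their upper right blocks are $HQ^\perp$ and $P^\perp H$. By (7), the diagonal conditions of Definition 4 hold. By (15), $H$ therefore has cost at most $8\beta\|H\|_F^2/\Lambda$.

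Proposition 2 now gives
$$q\|H\|_F^2\le\frac{8C_1\ell^3\beta}{\Lambda}\|H\|_F^2.$$
If $C\ge8C_1$, condition (8) forces $H=0$. $\blacksquare$

## Appendix E: Proof of Theorem 2

By the Chernoff bound, with the stated probability the number $m$ of observed entries in the nonzero tube satisfies $1\le m\le2qn_3\le n_3/2$. Here $\sigma_{\min}=n_3$. Also $\beta=1$, because $\|X\|_*=1$ and the TNN dominates every entry.

For $z\in\mathbb R^{n_3}$ with unnormalized Fourier transform $\hat z$, put $F(z)=\sum_\omega\varphi(|\hat z_\omega|)$. The largest singular value of a matrix dominates each entry, so
$$n_3\|M\|_\varphi\ge F(M(1,1,:)),\tag{16}$$
with equality if $M$ is supported on that tube.

Let $\mathcal Z$ be the set of mean-zero vectors equal to one at the observed positions. Since $sw(s)$ is nondecreasing and positive for small $s>0$, the function $\varphi$ is unbounded. Thus $F$ attains its minimum $F_*$ on $\mathcal Z$ at some $z_*$.

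*Step 1: $F_*\le n_3/2$.* Put $k=2m$. The element $z^0\in\mathcal Z$ that is constant on the unobserved positions has $\|z^0\|_2^2\le k$, and hence $\|\hat z^0\|_1\le n_3\sqrt k$. Split $z^0$ into real components, one for each conjugate pair of frequencies. Minimize $\|\hat z\|_1$ over nonnegative combinations of these components, subject to the $m$ observations.

This is a linear program, and a basic optimal solution uses at most $m$ components. It gives an element of $\mathcal Z$ with at most $k$ nonzero Fourier coefficients, of total modulus at most $n_3\sqrt k$. By concavity,
$$F_*\le k\varphi(n_3/\sqrt k).$$

Let $\delta=1/(25\ell)$. The hypothesis and $k\le4qn_3$ give $\Lambda<\delta n_3/k$. Since $\bar\lambda\ge n_3$, some $s_0$ satisfies $s_0w(s_0)\le\delta n_3/k$ and $w(s_0)\le\sqrt{\delta/k}$. The monotonicity of $sw(s)$ and of $w$ then implies, for every $s>0$,
$$w(s)\le\min\{1,\delta n_3/(ks)\}+\sqrt{\delta/k}.$$
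Integrating, and using $\delta\ln(1/\delta)\le\sqrt\delta$, we get
$$F_*/n_3\le\delta\big(1+\ln(\sqrt k/\delta)\big)+\sqrt\delta\le\delta\ell+2\sqrt\delta<1/2.$$

*Step 2: Local minimality.* Let $z$ match the observations and have mean $t$, with $|t|<\min\{1,\lambda/n_3\}$. Then $z'=(z-t\mathbf 1)/(1-t)\in\mathcal Z$. Concavity and monotonicity of $\varphi$ give
$$F(z)\ge\varphi(n_3|t|)+(1-|t|)F(z')\ge F_*+\varphi(n_3|t|)-n_3|t|/2\ge F_*.$$
The last step uses $\varphi(y)\ge y-y^2/(2\lambda)$. By (16), the tensor with tube $z_*$ and zeros elsewhere is a local minimizer. It differs from $X$ because $z_*$ has mean zero. $\blacksquare$

## Appendix F: Proof of Theorem 3

We construct $M$ and $G$ in the first frontal slice. Their block circulant matrices are then direct sums of identical copies, so it suffices to take $n_3=1$.

Let $I_1=\{1\}$ and $I_2=\{2,\dots,n\}$. Let $J_1$ and $J_2$ be the unobserved and observed positions in row 1. With probability tending to one, $|J_1|,|J_2|\ge\epsilon n$, where $\epsilon=\min\{q,1-q\}/2$. Condition on such a row. Let $U=[U_1,U_2]$ and $V=[V_1,V_2]$ have the normalized indicators of these row and column classes as columns.

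*Step 1: Couplings on the observed entries.* We claim that, with probability tending to one, each block $I_a\times J_b$ other than $I_1\times J_1$ carries a probability distribution that is supported on $\Omega$ and has uniform marginals.

This is immediate for $I_1\times J_2$. Each of the other two blocks has size $m_1\times m_2$ with $\epsilon n\le m_1,m_2\le n$. By the max-flow min-cut theorem, the distribution exists unless some unobserved rectangle $I\times J$ has $|I|/m_1+|J|/m_2>1$.

One side of such a rectangle exceeds half of its class. Suppose $|I|>m_1/2$ and $|J|=j\ge1$; the other case is symmetric. Then $m_1-|I|<j/\epsilon$, so there are at most $(n+1)^{j+j/\epsilon}$ candidates. Each is unobserved with probability at most $e^{-q\epsilon nj/2}$. The sum over $j\ge1$ tends to zero, which proves the claim.

Multiply each distribution by $\sqrt{|I_a||J_b|}$ to obtain a nonnegative matrix $L_{ab}$ supported on its block. Then $L_{ab}V_b=U_a$ and $L_{ab}^TU_a=V_b$. The product of its row sum and column sum is one, so $\|L_{ab}\|\le1$.

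*Step 2: A critical point on a line.* The matrices $M(t)=UB(t)V^T$ are feasible, where
$$B(t)=\begin{bmatrix}t&b\\c&d\end{bmatrix},\quad b=\sqrt{|J_2|},\quad c=\sqrt{(n-1)|J_1|},\quad d=\sqrt{(n-1)|J_2|}.$$
For $t_0=bc/d$ we have $M(t_0)=X$, and $B(t)$ is invertible for $t<t_0$.

As $t\to-\infty$, its singular values satisfy
$$s_1=|t|\big(1+O(t^{-2})\big),\qquad s_2=\frac{|t|d+bc}{s_1}=d+\frac{bc}{|t|}+O(t^{-2}).$$
The tail assumption gives $\varphi(\infty)-\varphi(s)=o(1/s)$. Hence
$$f(t):=\|M(t)\|_\varphi=\varphi(\infty)+\varphi(d)+\frac{w(d)bc}{|t|}+o(1/|t|).$$
Thus $f$ takes values above its limit at $-\infty$, and that limit exceeds $f(t_0)=\varphi(n)$. It follows that $f$ attains its maximum over $(-\infty,t_0]$ at some $t_*<t_0$.

The function $\|\cdot\|_\varphi$ on $2\times2$ matrices is differentiable at the invertible matrix $B(t_*)$. Its gradient $\Psi$ satisfies $\|\Psi\|\le1$ and $\Psi_{11}=f'(t_*)=0$.

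*Step 3: The multiplier.* Put $G=\sum_{(a,b)\ne(1,1)}\Psi_{ab}L_{ab}$. It is supported on $\Omega$, with $GV=U\Psi$ and $G^TU=V\Psi^T$. Moreover,
$$\|G\|\le\big\|(|\Psi_{ab}|)_{a,b}\big\|=\|\Psi\|\le1.$$
The equality holds because row and column sign changes make a $2\times2$ matrix with a zero entry nonnegative.

Therefore $W=G-U\Psi V^T=(I-UU^T)G(I-VV^T)$ satisfies the conditions in (1). So $M(t_*)$ is a KKT point of rank two. $\blacksquare$

## Appendix G: Proof of Theorem 4

For $t\ge1$, the tensor $M_t$ is feasible, so
$$\lambda\|M_{t+1}\|_\varphi+\tfrac12\|M_{t+1}-M_t\|_F^2\le\lambda\|M_t\|_\varphi.$$
The successive differences therefore tend to zero. The iterates are bounded because $\varphi$ is unbounded.

Optimality in (9) gives $G_{t+1}\in\partial\|M_{t+1}\|_\varphi$ such that $\lambda G_{t+1}+M_{t+1}-M_t$ is supported on $\Omega$. The subdifferential is bounded and has a closed graph, so every limit point is a KKT point. By Theorem 1, $M_t\to X$.

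Let $\Delta=(M_t-X)/\lambda$ and
$$G=G_0+W_0+\Delta-\mathcal S\Pi_T\Delta.$$
Then $G-G_0\in T^\perp$, and its spectral norm is at most one for large $t$. Hence $G\in\partial\|X\|_\varphi$. Since $\lambda G+X-M_t$ is supported on $\Omega$, the tensor $X$ solves the strongly convex problem (9). Thus $M_{t+1}=X$. $\blacksquare$

## References

[1] Z.-Y. Wang, H. C. So, and A. M. Zoubir, "Low-rank tensor completion via novel sparsity-inducing regularizers," arXiv:2310.06233, 2023.

[2] C. Lu, J. Feng, Z. Lin, and S. Yan, "Exact low tubal rank tensor recovery from Gaussian measurements," in *Proc. IJCAI*, 2018.

[3] H. Yan *et al.*, "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[4] J. Woodworth and R. Chartrand, "Compressed sensing recovery via nonconvex shrinkage penalties," *Inverse Problems*, vol. 32, 2016.

[5] L. Chen and Y. Gu, "The convergence guarantees of a non-convex approach for sparse recovery," *IEEE Trans. Signal Process.*, vol. 62, 2014.

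[6] P.-L. Loh and M. J. Wainwright, "Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima," *J. Mach. Learn. Res.*, vol. 16, 2015.

[7] H. Gui and Q. Gu, "Towards faster rates and oracle property for low-rank matrix estimation," arXiv:1505.04780, 2015.

[8] R. Ge, J. D. Lee, and T. Ma, "Matrix completion has no spurious local minimum," in *Proc. NIPS*, 2016.

[9] J. Chen and X. Li, "Model-free nonconvex matrix completion: Local minima analysis and applications in memory-efficient kernel PCA," arXiv:1711.01742.

[10] A. D. McRae and R. Y. Zhang, "Sharp recovery and landscape guarantees for the nonconvex matrix LASSO," arXiv:2604.19381, 2026.

[11] A. S. Lewis, "The convex analysis of unitarily invariant matrix functions," *J. Convex Anal.*, vol. 2, 1995.

[12] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

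[13] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *Ann. Statist.*, vol. 4, 1976.

[14] E. Hazan, S. Kale, and S. Shalev-Shwartz, "Near-optimal algorithms for online matrix prediction," in *Proc. COLT*, 2012.

[15] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," Tech. Rep., Univ. of California, Santa Cruz, 1986.

[16] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[17] Y. Chen, "Incoherence-optimal matrix completion," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[18] D. Ge, X. Jiang, and Y. Ye, "A note on the complexity of $L_p$ minimization," *Math. Program.*, vol. 129, 2011.

[19] J.-F. Cai, E. J. Candès, and Z. Shen, "A singular value thresholding algorithm for matrix completion," *SIAM J. Optim.*, vol. 20, 2010.
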